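\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\vec{\mathbf}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\w}{\vec{w}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nm}{N^{m}_{\x,\x'}}
\newcommand{\Nnm}{N^{nm}_{\x,\x'}}

\begin{document}

\title{The Cost of Discarding Multiplicities in Levenshtein's
Reconstruction Problem with Unique Insertion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's reconstruction problem, which arises when DNA-based
memories are read, a codeword is recovered from several erroneous copies.
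If every channel applies a different pattern of exactly $t$ insertions, then
some outputs may coincide. The decoder sees their multiplicities in the
\emph{multiset model}, but not in the \emph{non-multiset model}. Let $N^m+1$
and $N^{nm}+1$ be the numbers of channels that a code $C\subseteq\Z_q^n$
needs in the two models. Junnila, Laihonen, Lehtil\"a and Padavu Devaraj
proved that $N^m=N^{nm}$ for every code when $t=1$. We determine how far this
result extends. For $t\ge2$, every code satisfies
$N^{nm}\le\frac12\binom{n+t}{t-1}N^m$. For $t\ge 2$ and $n\ge6t^2+t+3$, we
construct two binary words with $N^m=2$ and $N^{nm}>\binom{n-6t^2-4}{t-1}$.
Hence, for $2\le t=o(n^{1/3})$ and every alphabet, the largest ratio
$N^{nm}/N^m$ is asymptotic to $n^{t-1}/(2(t-1)!)$. For fixed $q$ and $t$, we
also prove that $N^{nm}\le(q/(q-1))^{t-1}N^m+O(n^{t-1})$, so the models agree
up to a constant factor above the order $n^{t-1}$. Finally, for fixed $q$ and
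$t$, we find all pairs of exponents with which $N^m$ and $N^{nm}$ can grow
for two words at a given Levenshtein distance.
\end{abstract}

\section{Introduction}

In the \emph{sequence reconstruction problem} of
Levenshtein~\cite{Lev1,Lev2}, one word is sent through many noisy channels,
and the task is to find how many outputs identify it. The problem describes
the reading of a DNA-based memory, where each stored strand is seen many
times. Traditionally, the outputs are assumed to be distinct. For insertion
errors, the traditional problem was solved in~\cite{Lev2} for the whole space
and by Sala, Gabrys, Schoeny and Dolecek~\cite{Sala} for a prescribed minimum
distance.

We use the following notation. The alphabet is $\Z_q=\{0,\dots,q-1\}$ with
$q\ge2$, and $[i,j]=\{i,\dots,j\}$. For $\x=x_1\cdots x_n\in\Z_q^n$, where
$n\ge1$, let $\x_{[i,j]}=x_i\cdots x_j$. Integer exponents denote repetition.
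We write $\x\preceq\y$ if $\x$ is a subsequence of $\y$. The
\emph{Levenshtein distance} of $\x,\x'\in\Z_q^n$ is the least $\ell$ such
that they have a common supersequence of length $n+\ell$. A \emph{code} is a
subset of $\Z_q^n$ with at least two words.

Different insertions can produce the same word. Junnila, Laihonen and
Lehtil\"a~\cite{JLL1,JLL2} therefore proposed to assume only that the
\emph{errors} in the channels are distinct. An \emph{insertion pattern}
consists of $t$ positions of $[1,n+t]$ and a symbol for each of them. It is
applied to $\x$ by writing $\x$ in the other $n$ positions. Patterns are
equivalent to the insertion vectors of weight $t$ in~\cite{JLL2,JLLP}.

\begin{defn}[\cite{JLL2,JLLP}]
A word of a code $C\subseteq\Z_q^n$ is sent through $N$ channels, which apply
$N$ different insertion patterns. In the \emph{multiset model}, the decoder
is given the multiset of the outputs. In the \emph{non-multiset model}, it is
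given the set of the outputs and the number $N$. The least $N$ for which the
codeword is always determined is denoted by $N_q^m(C;n,t)+1$ and
$N_q^{nm}(C;n,t)+1$, respectively.
\end{defn}

Clearly, $N_q^m(C;n,t)\le N_q^{nm}(C;n,t)$. In return, the non-multiset
decoder is more robust, since additional channels that repeat a pattern do
not disturb it. Junnila, Laihonen, Lehtil\"a and Padavu Devaraj showed that
for a single insertion this robustness costs nothing.

\begin{theorem}[{\cite[Theorem 19]{JLLP}}]\label{thm:source}
Every code $C\subseteq\Z_q^n$ satisfies $N_q^m(C;n,1)=N_q^{nm}(C;n,1)$.
\end{theorem}

They also observed that the equality fails for $t=2$: the binary code
$\{01,11\}$ has the values $11$ and $14$. Their computations for $C=\Z_2^n$
and $n,t\le5$ give ratios of at most about $1.5$. A similar small example for
deletions appears in~\cite[Example 5]{JLL2}. We know of no earlier result on
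how large the ratio can become. (For the non-multiset model with $t=2$, the
paper~\cite{JLLP} refers to a conference article that we have not seen.)

Let $\rho_q(n,t)$ be the least number such that
\[
N_q^{nm}(C;n,t)\le\rho_q(n,t)\,N_q^m(C;n,t)
\quad\text{for every code }C\subseteq\Z_q^n .
\]
Theorem~\ref{thm:source} says that $\rho_q(n,1)=1$. After collecting our
tools in Section~\ref{sec:basics}, we prove in Section~\ref{sec:rho} that,
for $t\ge2$ and $n\ge6t^2+t+3$,
\[
\frac12\binom{n-6t^2-4}{t-1}<\rho_q(n,t)\le\frac12\binom{n+t}{t-1}.
\]
The lower bound comes from a code for which \emph{three} channels suffice in
the multiset model. In Section~\ref{sec:additive}, we show that for fixed $q$
and $t$ the two models agree up to a constant factor and an additive term
$O(n^{t-1})$. In Section~\ref{sec:growth}, again for fixed $q$ and $t$, we
determine all pairs of growth exponents that two words at Levenshtein
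distance $\ell\le t$ can have in the two models. In particular, the largest
ratio at distance $\ell$ is $\Theta(n^{\ell-1})$. Section~\ref{sec:conc}
lists open questions, and one technical proof is given in the Appendix.

\section{Basics}\label{sec:basics}

\subsection{On the Two Models}

An \emph{embedding} of $\x\in\Z_q^n$ in $\y$ is a strictly increasing map
$\phi$ with $y_{\phi(i)}=x_i$ for all $i\in[1,n]$. It \emph{misses} the
positions of $\y$ outside its image. If $\y$ has length $n+t$, then
$i\le\phi(i)\le i+t$. As in~\cite{Lothaire}, the number of embeddings is
denoted by $\binom{\y}{\x}$. The insertion patterns that turn $\x$ into $\y$
correspond to the embeddings, the inserted positions being the missed ones.
Hence,
\begin{equation}\label{eq:total}
\sum_{\y\in\Z_q^{n+t}}\binom{\y}{\x}=q^t\binom{n+t}{t}.
\end{equation}

Let $I_t(\x)$ be the set of supersequences of $\x$ of length $n+t$. For
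distinct $\x,\x'\in\Z_q^n$, we write throughout
\[
A=I_t(\x)\cap I_t(\x'),\qquad a_\y=\binom{\y}{\x},\qquad
b_\y=\binom{\y}{\x'},
\]
and
\[
\Nm=\sum_{\y\in A}\min(a_\y,b_\y),\qquad
\Nnm=\min\Bigl(\sum_{\y\in A}a_\y,\ \sum_{\y\in A}b_\y\Bigr).
\]
These are the largest numbers of channels with which $\x$ and $\x'$ can be
confused in the two models~\cite[Section II]{JLLP}. Thus, $N_q^m(C;n,t)$ and
$N_q^{nm}(C;n,t)$ are their maxima over the pairs of distinct codewords, and
it suffices to prove our upper bounds for pairs.

We need two results on the traditional model. The first is Levenshtein's
formula (see \cite{Lev2} or \cite[Eq.~(4)]{Sala})
\begin{equation}\label{eq:ball}
|I_t(\x)|=\sum_{i=0}^t\binom{n+t}{i}(q-1)^i .
\end{equation}
The second is the case $k=\ell=1$ of \cite[Theorem 5]{Sala}.

\begin{lemma}[\cite{Sala}]\label{lem:sala}
Let $s\ge1$, $\x'\in\Z_q^n$ and $\w\in\Z_q^{n+s-1}$. If
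$\x'\not\preceq\w$, then $\x'$ and $\w$ have at most $s+1$ common
supersequences of length $n+s$.
\end{lemma}

\subsection{On Runs and Multiplicities}

A \emph{run} is a maximal block of equal symbols. Let $r(\x)$ be the number
of runs of $\x$. The \emph{skeleton} $\sigma(\x)$ is obtained by shortening
each run to one symbol. For a vector $k=(k_1,\dots,k_n)$ of non-negative
integers, let $|k|=k_1+\dots+k_n$ and
\[
\x^{(k)}=x_1^{1+k_1}x_2^{1+k_2}\cdots x_n^{1+k_n}.
\]
This word has length $n+|k|$ and the same skeleton as $\x$.

\begin{observation}\label{obs:runs}
Let $\x\preceq\y$. An embedding sends symbols of different runs of $\x$ to
different runs of $\y$, so $r(\x)\le r(\y)$. If $r(\x)=r(\y)$, then it must
send the $i$th run into the $i$th run. In that case,
$\sigma(\x)=\sigma(\y)$, we have $\y=\x^{(k)}$ for some $k$, and
$\binom{\y}{\x}=\prod_i\binom{\lambda_i}{\xi_i}$, where $\xi_i$ and
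$\lambda_i$ are the run lengths of $\x$ and $\y$.
\end{observation}

Our upper bounds rest on the next identity, which turns a multiplicity into a
count of subsequence relations. It is elementary and may well be known.

\begin{lemma}\label{lem:identity}
The number $\binom{\y}{\x}$ equals the number of vectors $k$ with
$\x^{(k)}\preceq\y$.
\end{lemma}
\begin{proof}
Let $\phi$ be an embedding, and put $\phi(0)=0$. Let $k_i$ be the number of
occurrences of $x_i$ in $\y$ strictly between the positions $\phi(i-1)$ and
$\phi(i)$. Then $\x^{(k)}\preceq\y$. The vector $k$ determines $\phi$, since
$\phi(i)$ is the $(k_i+1)$th occurrence of $x_i$ after $\phi(i-1)$.
Conversely, if $\x^{(k)}\preceq\y$, embed $\x^{(k)}$ greedily from the left.
The positions at which the blocks $x_i^{1+k_i}$ end form an embedding of $\x$
whose vector is $k$.
\end{proof}

For $t\ge2$, the numbers of vectors $k$ with $|k|\le t-1$ and with
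$|k|\le t-2$ are, respectively,
\[
B=\binom{n+t-1}{t-1}\qquad\text{and}\qquad B'=\binom{n+t-2}{t-2}\ge1 .
\]

\begin{corollary}\label{cor:mult}
Let $\x\in\Z_q^n$ and $\y\in I_t(\x)$.
\begin{enumerate}
\item[(i)] If $\sigma(\y)=\sigma(\x)$, then $\binom{\y}{\x}\ge t+1$.
\item[(ii)] If $t\ge2$ and $\sigma(\y)\ne\sigma(\x)$, then
$\binom{\y}{\x}\le B'+|E(\y)|\le B$, where
$E(\y)=\{k \mid |k|=t-1,\ \x^{(k)}\preceq\y\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Lemma~\ref{lem:identity}. In (i), we have $\y=\x^{(k)}$ with
$|k|=t$, and at least $t+1$ vectors are coordinatewise at most $k$. In (ii),
no word $\x^{(k)}$ equals $\y$, so $\x^{(k)}\preceq\y$ implies $|k|\le t-1$.
\end{proof}

Suppose that distinct words $\x,\x'\in\Z_q^n$ have the same skeleton, with
run lengths $\xi_i$ and $\xi_i'$. Their \emph{join} $\z$ is the word with
this skeleton and the run lengths $\zeta_i=\max(\xi_i,\xi_i')$. We denote its
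length by $n+d$, and note that $1\le d<n$.

We call a pair of distinct words $(\x,\x')$ \emph{normalized} if
$r(\x)\le r(\x')$ and, whenever the skeletons are equal,
$\binom{\z}{\x}\le\binom{\z}{\x'}$. Every pair can be normalized by
interchanging the words, which changes neither $\Nm$ nor $\Nnm$.

\begin{lemma}\label{lem:join}
Let $(\x,\x')$ be normalized, $\sigma(\x)=\sigma(\x')$ and $d\le t$. Every
$\y\in A$ with $\sigma(\y)=\sigma(\x)$ satisfies $a_\y\le\binom td b_\y$, and
at least one such word satisfies $a_\y\le b_\y$.
\end{lemma}
\begin{proof}
The run lengths of $\y$ satisfy $\lambda_i\ge\zeta_i$. Put
\[
F=\prod_i\binom{\lambda_i-\xi_i}{\zeta_i-\xi_i},\qquad
F'=\prod_i\binom{\lambda_i-\xi_i'}{\zeta_i-\xi_i'} .
\]
Observation~\ref{obs:runs} and the identity
$\binom\lambda\xi\binom{\lambda-\xi}{\zeta-\xi}
=\binom\lambda\zeta\binom\zeta\xi$ give
\[
a_\y F=\binom{\y}{\z}\binom{\z}{\x}\le\binom{\y}{\z}\binom{\z}{\x'}=b_\y F'.
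\]
Here $F\ge1$, and $F'\le\binom td$ by Vandermonde's identity. This proves the
first claim. For the second, choose $i$ with $\zeta_i=\xi_i'$, and obtain
$\y$ by lengthening the $i$th run of $\z$ by $t-d$ symbols. Then $F'=1$.
\end{proof}

\section{Analysis of $\rho_q(n,t)$}\label{sec:rho}

We first bound $\rho_q(n,t)$ from above for all $n$, $q$ and $t\ge2$. After
that, we construct word pairs that attain the bound asymptotically.

\subsection{An Upper Bound}

To obtain the factor $1/2$, we have to control the outputs that arise from
$\x'$ in exactly one way. This is done by the next lemma.

\begin{lemma}\label{lem:unique}
Let $t\ge2$, $\x'\in\Z_q^n$ and $\w\in\Z_q^{n+t-1}$, and let
$U(\w)=\{\y\in I_1(\w)\mid\binom{\y}{\x'}=1\}$.
\begin{enumerate}
\item[(i)] If $r(\w)<r(\x')$, then $|U(\w)|\le1$.
\item[(ii)] If $r(\w)=r(\x')$, then $|U(\w)|\le t+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
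The proof is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $q\ge2$ and $t\ge2$,
\[
\rho_q(n,t)\le\frac12\left(\binom{n+t-1}{t-1}+\binom{n+t-2}{t-2}\right)
\le\frac12\binom{n+t}{t-1}.
\]
\end{theorem}
\begin{proof}
The second inequality follows from Pascal's rule. Put $R=(B+B')/2\ge1$, and
let $(\x,\x')$ be a normalized pair. We show that $\Nnm\le R\,\Nm$.

Suppose first that no word of $A$ has the skeleton of $\x$ or of $\x'$. By
Corollary~\ref{cor:mult}(ii), each $\y\in A$ has $a_\y,b_\y\le B$. Thus,
$a_\y+b_\y\le(B+1)\min(a_\y,b_\y)$, and
\[
\Nnm\le\frac12\sum_{\y\in A}(a_\y+b_\y)\le R\,\Nm .
\]

Otherwise, by Observation~\ref{obs:runs}, one of the following holds.

\textbf{Case 1:} $r(\x)<r(\x')$. Here we put $\gamma=1$.

\textbf{Case 2:} $\sigma(\x)=\sigma(\x')$ and $d\le t$. Here we put
$\gamma=t+1$.

Let $\delta_\y=a_\y-R\min(a_\y,b_\y)$. It suffices to prove that
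$\sum_{\y\in A}\delta_\y\le0$. Put $A_1=\{\y\in A\mid b_\y=1\}$. We treat the
two cases together, in three steps.

1) \emph{The words of $A_1$ contribute at most $\gamma(R-1)$.} Let
$\y\in A_1$. By Observation~\ref{obs:runs} and
Corollary~\ref{cor:mult}(i), we have $r(\y)>r(\x')\ge r(\x)$. Averaging the
two upper bounds of Corollary~\ref{cor:mult}(ii) gives
$\delta_\y=a_\y-R\le|E(\y)|/2$. There are $B-B'$ vectors with $|k|=t-1$, and
$r(\x^{(k)})=r(\x)$ for each of them. Double counting and
Lemma~\ref{lem:unique} now yield
\[
\sum_{\y\in A_1}\delta_\y\le\frac12\sum_{|k|=t-1}|U(\x^{(k)})|
\le\gamma\,\frac{B-B'}{2}=\gamma(R-B')\le\gamma(R-1).
\]

2) \emph{Every $\y\in A\setminus A_1$ has $\delta_\y\le0$.} Since $R\ge1$, it
is enough to show that $a_\y\le Rb_\y$. If $\sigma(\y)\ne\sigma(\x)$, then
$a_\y\le B\le2R\le Rb_\y$. If $\sigma(\y)=\sigma(\x)$, then we are in Case~2,
and by Lemma~\ref{lem:join} it remains to check that $\binom td\le R$. Recall
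that $d<n$. For $d=1$, we have $B\ge t+1$ and $B'\ge t-1$, so $t\le R$. For
$d\ge2$, we have $\binom td\le\binom{t-2+d}{d}\le\binom{t-2+n}{n}=B'\le R$.

3) \emph{One word outside $A_1$ compensates for $A_1$.} We look for
$\y^*\in A\setminus A_1$ with $\gamma\le a_{\y^*}\le b_{\y^*}$. In Case~1, if
$a_\y\ge b_\y$ for all $\y\in A$, then $\Nnm=\Nm$ and we are done. If not,
any word of $A$ with $a_\y<b_\y$ serves as $\y^*$. In Case~2, such a word is
given by Lemma~\ref{lem:join} and Corollary~\ref{cor:mult}(i). In both cases,
\[
\delta_{\y^*}=-(R-1)a_{\y^*}\le-\gamma(R-1).
\]

Together, the three steps give $\sum_{\y\in A}\delta_\y\le0$.
\end{proof}

\subsection{Asymptotically Extremal Word Pairs}\label{sec:construction}

The beginning of the previous proof shows what to look for. The pair should
have only two common outputs, with multiplicities close to $(1,B)$ and
$(B,1)$. We start from the familiar fact that the alternating words
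$0101\cdots$ and $1010\cdots$ can be aligned by a shift in either direction
(see, for example, \cite{Cai}). We use a longer period, so that only two
alignments remain. A long run in front makes each alignment frequent for one
of the words, and a suitable ending makes it unique for the other.

The construction has some additional parameters, which are needed in
Section~\ref{sec:growth}. Let $2\le\ell\le t$ and $P,L,K\ge0$. Put
\[
\vec u=0^\ell,\qquad \vec v=10^{\ell-2}1,\qquad
\vec g=(\vec v\vec u)^{3t}11,
\]
and define two words of length $n=P+L+K+6\ell t+\ell+3$ by
\begin{equation}\label{eq:pair}
\x=1^P0^L\,1\,\vec u\vec g\,0^K,\qquad
\x'=1^P0^L\,0\,\vec g\vec u\,0^K .
\end{equation}
They first differ in the position $h=P+L+1$. Consider also the words
\[
\alpha=1^P0^L\,1\,\vec u\vec g\vec u\,0^K,\qquad
\beta=1^P0^L\,0\,\vec v\vec u\vec g\,0^K
\]
of length $n+\ell$. They satisfy
\begin{equation}\label{eq:mults}
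\binom{\alpha}{\x}\ge\binom{K+\ell}{\ell},\quad
\binom{\alpha}{\x'}\ge\binom{L+\ell}{\ell-1},\quad
\binom{\beta}{\x}\ge\binom{L+\ell-1}{\ell-1},\quad
\binom{\beta}{\x'}\ge1 .
\end{equation}
Indeed, we obtain $\x$ from $\alpha$ by deleting any $\ell$ zeros of the last
run. We obtain $\x'$ from $\alpha$ by deleting the $1$ in the position $h$
and any $\ell-1$ of the $L+\ell$ zeros around it. We obtain $\x$ from $\beta$
by deleting the $1$ in the position $h+1$ and any $\ell-1$ of the $L+\ell-1$
zeros around it. Finally, deleting the underlined symbols from
\[
\vec v\vec u\vec g=(\vec v\vec u)^{3t}\,1\,\underline{0^{\ell-2}}\,1\,
\vec u\,\underline{11}
\]
leaves $\vec g\vec u$, which turns $\beta$ into $\x'$.

\begin{lemma}\label{lem:rigid}
Let $\x$ and $\x'$ be as in \eqref{eq:pair}, and let $q\ge2$.
\begin{enumerate}
\item[(i)] Let $\phi$ and $\psi$ be embeddings of $\x$ and $\x'$ in a word
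$\y\in\Z_q^{n+s}$, where $s\le t$. There is $j\in[h+t,h+6\ell t]$ such that
the numbers $f$ and $f'$ of positions in $[1,j]$ missed by $\phi$ and $\psi$
satisfy $|f-f'|\ge\ell$.
\item[(ii)] The Levenshtein distance of $\x$ and $\x'$ is $\ell$, and
$I_\ell(\x)\cap I_\ell(\x')=\{\alpha,\beta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the positions $[h+1,h+6\ell t]$, the word $\x$ reads
$(\vec u\vec v)^{3t}$ and $\x'$ reads $(\vec v\vec u)^{3t}$. Since
$\ell,t\ge2$, the interval $[h+t+1,h+6\ell t]$ has
$6\ell t-t\ge2\ell(2t+1)$ elements. At most $2t$ positions are missed by
$\phi$ or $\psi$, so this interval contains a block $[j+1,j+2\ell]$ in which
no position is missed. With $f$ and $f'$ as in the claim,
\[
y_{j+i}=x_{j+i-f}=x'_{j+i-f'}\qquad\text{for all }i\in[1,2\ell],
\]
and all these indices lie in $[h+1,h+6\ell t]$. Therefore, the cyclic shifts
of $\vec u\vec v$ by $j-h-f$ and by $j-h-f'+\ell$ are equal. The word
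$\vec u\vec v$ has length $2\ell$ and exactly two ones. A non-trivial shift
that fixes it would interchange them, which is impossible because they are
$\ell-1$ positions apart rather than $\ell$. Hence,
$f-f'\equiv\ell\pmod{2\ell}$, and $|f-f'|\ge\ell$.

(ii) Since $f,f'\in[0,s]$, part (i) excludes $s<\ell$. By \eqref{eq:mults},
the distance is exactly $\ell$. Let $s=\ell$, so that $\{f,f'\}=\{0,\ell\}$.
If $(f,f')=(0,\ell)$, then $\phi$ misses nothing up to $j$ and $\psi$ misses
nothing after $j$. Thus, $\y=\x_{[1,j]}\x'_{[j-\ell+1,n]}$. The word $\alpha$
begins with $\x$ and ends with $\x'_{[h+1,n]}$, and $j-\ell\ge h$. Hence,
$\y=\alpha$. If $(f,f')=(\ell,0)$, then likewise
$\y=\x'_{[1,j]}\x_{[j-\ell+1,n]}$. The word $\beta$ begins with
$\x'_{[1,h+6\ell t]}$ and ends with $\x_{[h+1,n]}$, so $\y=\beta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $q\ge2$, $t\ge2$ and $n\ge6t^2+t+3$. There are words
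$\x,\x'\in\{0,1\}^n\subseteq\Z_q^n$ such that
\[
\Nm=2\qquad\text{and}\qquad\Nnm\ge\binom{n-6t^2-4}{t-1}+1 .
\]
\end{theorem}
\begin{proof}
In \eqref{eq:pair}, take $\ell=t$, $P=K=0$ and $L=n-6t^2-t-3$. By
Lemma~\ref{lem:rigid}, $A=\{\alpha,\beta\}$. Since $\alpha=\x0^t$ and $\x$
ends with $1$, we have $a_\alpha=1$.

Next, consider an embedding of
\[
\x'=0^{L+1}(\vec v\vec u)^{3t}\,11\,0^t\qquad\text{in}\qquad
\beta=0^{L+1}(\vec v\vec u)^{3t}\,10^{t-2}1\,0^t\,11 .
\]
It misses the last two positions, because $\x'$ ends with $0$. The rest of
$\beta$ has as many ones as $\x'$, so these ones are matched in order. The
last two ones of $\x'$ are adjacent, and hence the displayed block $0^{t-2}$
is missed. This determines all $t$ missed positions, so $b_\beta=1$.

It follows that $\Nm=2$ and $\Nnm=1+\min(a_\beta,b_\alpha)$. By
\eqref{eq:mults}, the minimum is at least
$\binom{L+t-1}{t-1}=\binom{n-6t^2-4}{t-1}$.
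\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
If $q\ge2$, $t\ge2$ and $n\ge6t^2+t+3$, then
\[
\frac12\binom{n-6t^2-4}{t-1}<\rho_q(n,t)\le\frac12\binom{n+t}{t-1}.
\]
In particular, if $2\le t=o(n^{1/3})$, then, uniformly in $q$,
\[
\rho_q(n,t)=\bigl(1+O(t^3/n)\bigr)\frac{n^{t-1}}{2\,(t-1)!}.
\]
\end{corollary}

\begin{remark}
The same gap occurs in large codes. Take any code that corrects $t$
insertions, and remove the codewords $\vec c$ for which $I_t(\vec c)$ meets
$I_t(\x)\cup I_t(\x')$. As the sets $I_t(\vec c)$ are disjoint, at most
$2|I_t(\x)|$ codewords are removed. Adding $\x$ and $\x'$ gives a code $C$
with $N_q^m(C;n,t)=2$ and $N_q^{nm}(C;n,t)=\Nnm$.
\end{remark}

\section{An Additive Bound on $N_q^{nm}(C;n,t)$}\label{sec:additive}

For fixed $q$ and $t$, the pair of Theorem~\ref{thm:lower} needs
$\Theta(n^{t-1})$ channels in the non-multiset model, out of $\Theta(n^t)$
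possible patterns. We now show that an unbounded ratio cannot occur at any
larger order.

\begin{theorem}\label{thm:additive}
For all $n\ge1$, $q\ge2$ and $t\ge1$, every code $C\subseteq\Z_q^n$ satisfies
\[
N_q^{nm}(C;n,t)\le\Bigl(\frac{q}{q-1}\Bigr)^{t-1}N_q^m(C;n,t)
+2t(t+1)\bigl(q(n+t)\bigr)^{t-1}.
\]
\end{theorem}
\begin{proof}
Let $(\x,\x')$ be a normalized pair. We have $\Nnm\le\sum_{\y\in A}a_\y$. By
Lemma~\ref{lem:identity}, this sum counts the pairs $(k,\y)$ such that
$\y\in\Z_q^{n+t}$ contains both $\x^{(k)}$ and $\x'$. We divide these pairs
into two classes.

\textbf{Case 1:} $\x'\not\preceq\x^{(k)}$. Then $j=|k|\le t-1$, and there are
at most $(n+t)^j$ vectors $k$ for each $j$. The word $\y$ is obtained from
$\x^{(k)}$ by $t-j$ successive insertions. One of these steps is the first to
produce a supersequence of $\x'$. There are at most $t$ choices for this
step, and by Lemma~\ref{lem:sala} it has at most $t+1$ possible results. Each
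other step has at most $q(n+t)$ results. The number of pairs in this class is
therefore at most
\[
t(t+1)\sum_{j=0}^{t-1}(n+t)^j\bigl(q(n+t)\bigr)^{t-j-1}
\le2t(t+1)\bigl(q(n+t)\bigr)^{t-1}.
\]

\textbf{Case 2:} $\x'\preceq\x^{(k)}$. Suppose that such a pair exists. Then
$r(\x')\le r(\x)$. By normalization and Observation~\ref{obs:runs}, the words
$\x$ and $\x'$ have the same skeleton, and their join satisfies
$\z\preceq\x^{(k)}\preceq\y$. In particular, $d\le t$.

Let $\w$ be a supersequence of $\z$ with the same skeleton, and let
$\lambda_i$ be its run lengths. The number of vectors $k$ with $\x^{(k)}=\w$
is
\[
\prod_i\binom{\lambda_i-1}{\xi_i-1}
\le\prod_i\binom{\zeta_i-1}{\xi_i-1}\binom{\lambda_i-1}{\zeta_i-1}
\le\binom{\z}{\x}\prod_i\binom{\lambda_i-1}{\zeta_i-1}.
\]
The last product counts the vectors $k'$ with $\z^{(k')}=\w$. Sum over all
such $\w\preceq\y$, and apply Lemma~\ref{lem:identity} to $\z$. This shows
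that a given $\y$ occurs in at most $\binom{\z}{\x}\binom{\y}{\z}$ pairs of
this class. By \eqref{eq:total}, the class has at most
\[
\binom{\z}{\x}q^{t-d}\binom{n+t}{t-d}
\]
pairs. On the other hand, every $\y\in I_{t-d}(\z)$ has
$a_\y\ge\binom{\z}{\x}$ and $b_\y\ge\binom{\z}{\x'}\ge\binom{\z}{\x}$. By
\eqref{eq:ball},
\[
\Nm\ge\binom{\z}{\x}(q-1)^{t-d}\binom{n+t}{t-d}.
\]
Hence, the class has at most $(q/(q-1))^{t-d}\Nm$ pairs. Since $d\ge1$, the
claim follows.
\end{proof}

For fixed $q$ and $t\ge2$, Theorem~\ref{thm:lower} shows that the additive
term cannot be replaced by $o(n^{t-1})$, whatever constant factor is used.
Our factor is at most $e^{t/(q-1)}$, and an exponential dependence on $t/q$
is also necessary, as the next remark shows.

\begin{remark}\label{rem:factor}
Fix $q$ and $t=2qd$, where $d\ge1$ is an integer. Let $\x=0^K1^{K+d}$ and
$\x'=0^{K+d}1^K$ with $K\to\infty$. Choose one of the
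$M=q^t\binom{n+t}{t}$ patterns uniformly at random.

The output from $\x$ contains $\x'$ if at least $d$ zeros are inserted in the
first $K$ positions. The number of such zeros converges to the binomial
distribution with parameters $t$ and $1/(2q)$. Its mean $d$ is an integer and
hence a median~\cite{Kaas}. By symmetry, $\Nnm\ge(1/2-o(1))M$.

Let $Z$ be the number of inserted zeros minus the number of inserted ones.
Bound $\min(a_\y,b_\y)$ by $a_\y$ if $\y$ has at least as many zeros as ones,
and by $b_\y$ otherwise. This gives $\Nm\le2M\Pr(Z\ge d)$. By Markov's
inequality for $e^{Z/4}$,
\[
\Pr(Z\ge d)\le e^{-d/4}\Bigl(1+\tfrac2q\bigl(\cosh\tfrac14-1\bigr)\Bigr)^t
\le e^{-d/4+4d(\cosh\frac14-1)}\le e^{-d/9}.
\]
As $M=\Theta(n^t)$, an inequality $\Nnm\le c\,\Nm+O(n^{t-1})$ for all pairs
requires $c\ge\frac14e^{t/(18q)}$.
\end{remark}

\section{Growth Rates at a Given Levenshtein Distance}\label{sec:growth}

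In this section, $q$ and $t$ are fixed, and the implied constants may depend
on them. We show that, apart from simple bounds, Theorem~\ref{thm:additive}
is the only restriction on the growth exponents of $\Nm$ and $\Nnm$. We begin
with a lower bound.

\begin{lemma}\label{lem:lift}
Let $\ell\le t$ and $\w\in I_\ell(\x)\cap I_\ell(\x')$. Put
$a=\binom{\w}{\x}$ and $b=\binom{\w}{\x'}$. Then
\[
\sum_{\y\in A}a_\y=\Omega(an^{t-\ell}),\qquad
\sum_{\y\in A}b_\y=\Omega(bn^{t-\ell}),\qquad
\Nm=\Omega\bigl(\min(a,b)\,n^{t-\ell}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\y\in I_{t-\ell}(\w)\subseteq A$. Composing an embedding of $\x$ in $\w$
with one of $\w$ in $\y$ gives an embedding of $\x$ in $\y$. The two factors
are determined by the composition together with the $\ell$ missed positions
that $\w$ uses. Hence, $a\binom{\y}{\w}\le\binom t\ell a_\y$, and likewise
$b\binom{\y}{\w}\le\binom t\ell b_\y$. By \eqref{eq:total}, the sum of
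$\binom{\y}{\w}$ over $\y$ is $\Theta(n^{t-\ell})$, and the three bounds
follow.
\end{proof}

\begin{theorem}\label{thm:growth}
Fix integers $q\ge2$ and $1\le\ell\le t$, and real numbers $\mu$ and $\nu$.
There are pairs $\x,\x'\in\Z_q^n$ at Levenshtein distance $\ell$, one for
each large $n$, with $\Nm=\Theta(n^\mu)$ and $\Nnm=\Theta(n^\nu)$ if and only
if
\[
t-\ell\le\mu=\nu\le t\qquad\text{or}\qquad t-\ell\le\mu<\nu\le t-1 .
\]
\end{theorem}
\begin{proof}
Suppose that such pairs exist. Lemma~\ref{lem:lift} gives $\mu\ge t-\ell$.
The inequality $\Nm\le\Nnm$ and \eqref{eq:total} give $\mu\le\nu\le t$.
Theorem~\ref{thm:additive} gives $\nu\le\max(\mu,t-1)$. Thus, the condition
is necessary.

For the converse, put $K=\lceil\frac14n^{(\mu-t+\ell)/\ell}\rceil$. Then
$K\le\lceil n/4\rceil$ and $K^\ell n^{t-\ell}=\Theta(n^\mu)$.

\textbf{Case 1:} Let $\mu=\nu$. Take $\x=0^K1^{n-K}$ and
$\x'=0^{K+\ell}1^{n-K-\ell}$, which are at distance $\ell$.
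Lemma~\ref{lem:lift} with $\w=0^{K+\ell}1^{n-K}$ gives $\Nm=\Omega(n^\mu)$.
Every $\y\in A$ has at least $K+\ell$ zeros in its first $K+\ell+t$
positions, so every embedding of $\x$ misses at least $\ell$ of these
positions. Only $O(K^\ell n^{t-\ell})$ patterns have this property. Hence,
$\Nnm=O(n^\mu)$.

\textbf{Case 2:} Let $t-\ell\le\mu<\nu\le t-1$, which implies $\ell\ge2$. Put
$L=t+\lceil\frac14n^{(\nu-t+\ell)/(\ell-1)}\rceil$. Then
$K\le L\le t+\lceil n/4\rceil$ and $L^{\ell-1}n^{t-\ell}=\Theta(n^\nu)$. For
large $n$, choose $P$ so that the words \eqref{eq:pair} have length $n$.
Their distance is $\ell$ by Lemma~\ref{lem:rigid}(ii). Applying
Lemma~\ref{lem:lift} to $\alpha$ and $\beta$ and using \eqref{eq:mults}, we
get $\Nm=\Omega(n^\mu)$ and $\Nnm=\Omega(n^\nu)$. It remains to prove the
matching upper bounds.

Let $\y\in A$, and let $\phi$ and $\psi$ be embeddings of $\x$ and $\x'$ in
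$\y$. Call an embedding \emph{late} if it misses at least $\ell$ positions
after $h$. Both embeddings miss $t$ positions in total, so one of them is
late by Lemma~\ref{lem:rigid}(i). This holds for every choice of $\phi$ and
$\psi$. Therefore, either all embeddings of $\x$ in $\y$ are late or all
embeddings of $\x'$ in $\y$ are late. It follows that $\Nm$ is at most twice
the number of patterns with at least $\ell$ positions after $h$. There are
$O(K)$ positions after $h$, so $\Nm=O(K^\ell n^{t-\ell})=O(n^\mu)$.

For the non-multiset model, let $\y$, $\phi$ and $\psi$ be as above, and put
\[
D=\phi([P+1,n])\setminus\psi([P+1,n]).
\]
The words $\x_{[P+1,n]}$ and $\x'_{[P+1,n]}$ form the pair \eqref{eq:pair}
with $P=0$, so their distance is $\ell$. The union of their two images spells
a common supersequence of length $n-P+|D|$. Hence, $|D|\ge\ell$. The first of
these words has more ones than the second, so some position of $D$ carries a
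$1$. Every such position lies in the interval $J=[h,n-K+t]$, whose length is
bounded.

The positions of $\psi([1,P])$ carry ones and are at most $P+t<h$, so they do
not belong to $D$. Thus, $\psi$ misses all of $D$. We conclude that $\psi$
misses at least $\ell$ of the $O(L)$ positions after $P$, and one of these
lies in $J$. Only $O(L^{\ell-1}n^{t-\ell})$ patterns have this property.
Hence, $\Nnm\le\sum_{\y\in A}b_\y=O(n^\nu)$.
\end{proof}

\begin{corollary}\label{cor:distance}
For fixed $q\ge2$ and $1\le\ell\le t$, the maximum of $\Nnm/\Nm$ over the
pairs in $\Z_q^n$ at Levenshtein distance $\ell$ is $\Theta(n^{\ell-1})$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:additive}, since
$\Nm=\Omega(n^{t-\ell})$ by Lemma~\ref{lem:lift}. For the lower bound, take
$\mu=t-\ell$ and $\nu=t-1$ in Theorem~\ref{thm:growth}.
\end{proof}

Thus, for words at distance one, the equality of Theorem~\ref{thm:source}
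survives up to a constant factor for every fixed $t$. At every distance from
$2$ to $t$, the ratio is unbounded.

\section{Conclusion}\label{sec:conc}

We have measured how much the multiplicities of the outputs are worth when
the channels apply unique insertion patterns. For one insertion, they save no
channels~\cite{JLLP}. For fixed $t\ge2$, they can reduce the number of
channels from about $n^{t-1}/(t-1)!$ to three, and no code has an
asymptotically larger ratio $N_q^{nm}(C;n,t)/N_q^m(C;n,t)$. For fixed $q$ and
$t$, the ratio is bounded for codes that need more than order $n^{t-1}$
channels.

Some questions remain open. The bounds of Corollary~\ref{cor:main} match only
for $t=o(n^{1/3})$, and we do not know how $\rho_q(n,t)$ behaves when $t$ is
proportional to $n$. The best factor in Theorem~\ref{thm:additive} is not
determined by Remark~\ref{rem:factor}. Our word pairs contain a long run, so
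it is natural to ask for the largest ratio among codes with bounded runs,
which are common in DNA storage. The same questions can be asked for the
deletion patterns of~\cite{JLL2}.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
We begin with (ii). If $\x'\preceq\w$, then $\binom{\w}{\x'}\ge t\ge2$ by
Observation~\ref{obs:runs} and Corollary~\ref{cor:mult}(i), and so $U(\w)$ is
empty. If $\x'\not\preceq\w$, then Lemma~\ref{lem:sala} gives the claim.

For (i), let $\y\in U(\w)$. Since $\binom{\y}{\x'}=1$, we have
$r(\y)>r(\x')$ by Observation~\ref{obs:runs} and
Corollary~\ref{cor:mult}(i). One insertion adds at most two runs, and hence
\[
r(\w)+2\ge r(\y)\ge r(\x')+1\ge r(\w)+2 .
\]
Thus, equality holds throughout. This has two consequences.

First, let $\w$ be obtained from $\y$ by deleting the position $p$. The
deletion removes two runs, so $p$ is an interior position and
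\begin{equation}\label{eq:split}
y_{p-1}=y_{p+1}\ne y_p .
\end{equation}

Second, the unique embedding of $\x'$ uses each run of $\y$ either completely
or not at all, since a partly used run would give a second embedding.
Deleting $m$ complete runs lowers the number of runs by at least $m$. As
$r(\y)=r(\x')+1$, the word $\x'$ is obtained from $\y$ by deleting a single
run $c^t$.

Suppose that $U(\w)$ contains another word $\y'$. Let $p'$ and $c'$ be the
corresponding position and symbol. If $c\ne c'$, then $\y$ has $t\ge2$ more
symbols $c$ than $\y'$. This is impossible, because both words arise from
$\w$ by one insertion. Hence, $c=c'$. After interchanging $\y$ and $\y'$ if
necessary, we can write $\x'=\vec s_1\vec s_2\vec s_3$ and
\[
\y=\vec s_1\,c^t\,\vec s_2\,\vec s_3,\qquad
\y'=\vec s_1\,\vec s_2\,c^t\,\vec s_3 ,
\]
where $\vec s_2$ is non-empty. The displayed blocks $c^t$ are runs. Therefore,
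$\vec s_2$ neither begins nor ends with $c$, and $\vec s_3$ does not begin
with $c$. The first and last positions in which $\y$ and $\y'$ differ are thus
$i=|\vec s_1|+1$ and $j=|\vec s_1|+|\vec s_2|+t>i$. Moreover, $\y$ and $\y'$
agree before $\min(p,p')$ and after $\max(p,p')$. In particular, $p\ne p'$.

If $p<p'$, then $y'_p=w_p=y_{p+1}\ne y_p$ by \eqref{eq:split}, and so $p=i$.
But $y_i=y_{i+1}=c$ because $t\ge2$, which contradicts \eqref{eq:split}.

If $p>p'$, then $y'_p=w_{p-1}=y_{p-1}\ne y_p$, and so $p=j$. Now
\eqref{eq:split} gives $y_{j+1}=y_{j-1}=y'_j=c$. Then $\vec s_3$ begins with
$c$, which is again a contradiction. Hence, $|U(\w)|\le1$.
\end{proof}

\end{document}
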